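# Two Randomized Pivot Rules on Klee-Minty Cubes: Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Joswig and Kaibel introduced two randomized pivot rules for the Simplex Algorithm and analyzed them on the Klee-Minty cubes. They showed that Random Majority follows a shortest path to the optimum, and they determined the maximum and the average, over all start vertices, of the expected path length of Recursive Random Edge.

We give shorter, self-contained proofs of both theorems. The first reduces to a comparison of two edges. The second follows from one identity: the expected number of pivots in direction $j$ is $\lceil c_j/2\rceil$, where $c_j$ counts the positions among the first $j$ in which the start vertex differs from the optimum. The proof of this identity also works for the Matoušek orientations defined by rooted forests.

AMS Subject Classification: 90C05, 52B12, 68W20

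## 1 Introduction

Geometrically, the Simplex Algorithm walks along improving edges of a polytope until it arrives at an optimal vertex, and a *pivot rule* decides which edge comes next. The deformed cubes of Klee and Minty [6] have an improving path through all their vertices, which has made them a standard test for such rules.

Randomized rules do well in this test. Gärtner, Henk, and Ziegler [3] studied *Random Edge* and *Random Facet* on the $d$-dimensional Klee-Minty cube and obtained quadratic upper bounds. Balogh and Pemantle [2] later proved that Random Edge, started at a random vertex, does need order $d^2$ steps in expectation. Joswig and Kaibel [5] proposed two further rules, *Random Majority* and *Recursive Random Edge*. Their Theorems 4.1 and 4.2, which describe these rules on the Klee-Minty cubes, are the subject of this note. The proofs in [5] are the only earlier ones we know.

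Our aim is to reprove both theorems in full with less work. For Recursive Random Edge, the simplification comes from counting the pivots in each coordinate direction separately. The expected count has a closed form for every start vertex, which a single induction verifies. The maximum and the average can then be read off. For Random Majority, one local comparison shows that every pivot corrects a wrong coordinate.

Sections 2 and 3 describe the cubes and the rules. Section 4 states the results and explains what is taken from [5]. The proofs are in the Appendix; they use none of the cited results.

## 2 Special Cubes

Fix $d\ge1$ and $0<\varepsilon<\frac12$. The *Klee-Minty cube* $\mathrm{KM}_d$ is given by

$$\varepsilon x_{i+1}\le x_i\le 1-\varepsilon x_{i+1}\qquad(i=1,\dots,d),$$

where $x_{d+1}:=0$, and the objective is to maximize $x_1$. We label a vertex by $v\in\{0,1\}^d$, with $v_i=0$ if $x_i$ is at its lower bound and $v_i=1$ if it is at its upper bound. The edge *in direction* $j$ joins $v$ to $v\oplus e_j$, where $\oplus$ is addition modulo 2. Let $I(v)$ be the set of directions of the improving, or *outgoing*, edges at $v$.

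Changing $v_j$ from 0 to 1 raises $x_j$ by $1-2\varepsilon x_{j+1}>0$. It changes $x_1$ by $\varepsilon^{j-1}(-1)^{v_1+\dots+v_{j-1}}$ times this amount. Therefore

$$j\in I(v)\iff v_1+\dots+v_j\text{ is even}.\tag{1}$$

This is the description used in [5]. It is a form of the bit-flipping model that goes back to Avis and Chvátal [1]; see also [2, 3]. By (1), the only vertex with all edges outgoing is the *bottom* vertex $0$, and the only one with no outgoing edge is the *top* vertex $t:=e_1$.

We measure the position of $v$ by the integers

$$c_j(v):=\bigl|\{\,i\le j : v_i\ne t_i\,\}\bigr|\qquad(j=0,\dots,d).$$

Thus $c_d(v)$ is the distance from $v$ to $t$ in the graph of the cube, and (1) becomes

$$j\in I(v)\iff c_j(v)\text{ is odd}.\tag{2}$$

A larger family arises from a rooted forest on $\{1,\dots,d\}$, numbered so that parents precede their children. Write $i\preceq j$ if $i$ lies on the path from $j$ to its root, endpoints included. The *forest cube* is the graph of the $d$-cube, oriented by

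$$j\in I(v)\iff \sum_{i\preceq j}v_i\text{ is even}.\tag{3}$$

The path $1\prec2\prec\dots\prec d$ gives $\mathrm{KM}_d$. The indicator vector of $I(v)$ decreases lexicographically along every arc, so the orientation is acyclic. Since the system (3) is unitriangular, every face has exactly one source and one sink, which we again call its bottom and top.

Forest cubes belong to Matoušek's class of orientations [4, 7]. Weber and Gärtner [8] showed that, up to isomorphism, they are exactly the members of that class which are induced by P-matrix linear complementarity problems.

## 3 Randomized Pivot Rules

Both rules are due to Joswig and Kaibel [5], who define them beyond cubes. They depend only on the orientation of the edges, and they stop at the top vertex.

**Definition 3.1** *Random Majority* (RM) considers the improving neighbors of the current vertex, keeps those of largest in-degree, and moves to a uniformly random one of them.

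**Definition 3.2** *Recursive Random Edge* (RRE) distinguishes two cases. At the bottom vertex, it pivots along a uniformly random edge. At any other non-optimal vertex $v$, it calls itself, starting from $v$, on the face spanned by the outgoing edges at $v$; within this call the face plays the role of the whole cube. In both cases RRE then resumes from the vertex it has reached.

The *path length* is the total number of pivots, including those made in recursive calls. As in [5], the *maximal* and the *average combinatorial complexity* of a rule are the maximum and the average of the expected path length over all start vertices.

## 4 Analysis of RM and RRE

The first result is Theorem 4.1 of [5].

**Theorem 4.1** *On $\mathrm{KM}_d$, every run of RM from a vertex $v$ has exactly $c_d(v)$ pivots. Thus RM follows a shortest path to the top, however ties are broken.*

The proof in [5] uses a recursion for the in-degrees, an induction over facets, and two cases in which a bad direction is compared with a suitably chosen earlier one. We keep the idea of such a comparison. The immediately preceding direction always serves, and this makes the recursion, the induction, and the cases unnecessary.

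In the next result, (b) and (c) together are Theorem 4.2 of [5]. Part (a) is the stronger statement from which we derive them.

**Theorem 4.2** *Consider RRE on $\mathrm{KM}_d$.*

*(a) For every start vertex $v$ and every $j\in\{1,\dots,d\}$, the expected number of pivots in direction $j$ is $\lceil c_j(v)/2\rceil$.*

*(b) For every start vertex, the expected path length is at most $d(d+2)/4$ if $d$ is even, and at most $(d+1)^2/4$ if $d$ is odd. Equality holds at $v=(0,1,\dots,1)$.*

*(c) The average combinatorial complexity is $\frac14\left(\binom{d+2}{2}-1\right)$.*

Our proof shares two observations with [5], and we verify both: the outgoing edges at a vertex span a Klee-Minty cube, and the top of that face is reached by flipping the first outgoing direction. Joswig and Kaibel arrange these jumps in a tree, the *bottom-top graph*. They prove by induction that RRE needs $d$ expected pivots from the bottom. They then obtain the maximum by pairing consecutive arcs of the tree. For the average, they find the sizes of all subtrees by a second induction and evaluate a weighted sum over subsets.

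In our proof, the single induction for (a) replaces all of these steps. It also extends to forests with only small changes.

**Theorem 4.3** *In a forest cube, let $t$ be the indicator vector of the roots, and put $c_j(v):=|\{i\preceq j: v_i\neq t_i\}|$ and $h_j:=|\{i:i\preceq j\}|$. Then RRE, started at $v$, makes $\lceil c_j(v)/2\rceil$ pivots in direction $j$ in expectation. Its maximal and average combinatorial complexities are*

$$\sum_{j=1}^d\left\lceil \frac{h_j}{2}\right\rceil\qquad\text{and}\qquad\sum_{j=1}^d\frac{h_j+1}{4}.$$

As $h_j\le j$, the Klee-Minty cube maximizes both quantities among the forest cubes of dimension $d$.

## References

[1] D. Avis and V. Chvátal, *Notes on Bland's pivoting rule*, Math. Programming Study **8** (1978), 24–34.

[2] J. Balogh and R. Pemantle, *The Klee-Minty random edge chain moves with linear speed*, Random Structures & Algorithms **30** (2007), 464–483; arXiv:math/0506626.

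[3] B. Gärtner, M. Henk, and G. M. Ziegler, *Randomized simplex algorithms on Klee-Minty cubes*, Combinatorica **18** (1998), 349–372.

[4] B. Gärtner, *The Random-Facet simplex algorithm on combinatorial cubes*, Random Structures & Algorithms **20** (2002), 353–381.

[5] M. Joswig and V. Kaibel, *Randomized simplex algorithms and random cubes*, extended abstract, TU Berlin, December 1999.

[6] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in: O. Shisha (ed.), "Inequalities III", Academic Press, New York (1972), 159–175.

[7] J. Matoušek, *Lower bounds for a subexponential optimization algorithm*, Random Structures & Algorithms **5** (1994), 591–607.

[8] S. Weber and B. Gärtner, *A characterization of the realizable Matoušek unique sink orientations*, arXiv:2109.03666 (2021).

# Appendix

## Proof of Theorem 4.1

Suppose that $j\in I(v)$ and $v_j=t_j$. Then $c_{j-1}(v)=c_j(v)$ is odd, so $j>1$ and $j-1\in I(v)$. By (1), the improving neighbors $v\oplus e_j$ and $v\oplus e_{j-1}$ have the same outgoing directions, except that $j-1$ is outgoing at the former and incoming at the latter. The latter has the larger in-degree, so RM does not choose $j$.

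Hence every pivot changes a coordinate in which the current vertex differs from $t$, and lowers $c_d$ by one. □

## Proof of Theorem 4.2

**(a)** Let $N_j(v)$ be the expected number of pivots in direction $j$ when RRE starts at $v$. We use induction on $d$ and, for fixed $d$, on the vertices in order of decreasing objective value. For $v=t$ we have $N_j(t)=0=c_j(t)$.

*Let $v=0$.* The first pivot has direction $j$ with probability $1/d$. It leads either to $e_1=t$ or to one of the $d-1$ vertices $e_i$ with $i>1$. Such a vertex differs from $t$ just in coordinates $1$ and $i$. So $c_j(e_i)\in\{1,2\}$, and $N_j(e_i)=1$ by induction. Since $c_j(0)=1$, we get

$$N_j(0)=\frac1d+\frac{d-1}{d}=1=\left\lceil \frac{c_j(0)}2\right\rceil .$$

*Let $v\ne0,t$.* Write $I(v)=\{i_1<\dots<i_m\}$, where $0<m<d$. RRE calls itself on the face with vertices

$$v\oplus y_1e_{i_1}\oplus\dots\oplus y_me_{i_m},\qquad y\in\{0,1\}^m.$$

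By (1), direction $i_k$ is outgoing at such a vertex exactly if $y_1+\dots+y_k$ is even. So the face is oriented as $\mathrm{KM}_m$, with bottom $v$ and top $v':=v\oplus e_{i_1}$. By induction on the dimension, the call makes one expected pivot in each direction of $I(v)$, and it makes none in the other directions.

By (2), $i_1$ is the first coordinate in which $v$ differs from $t$. Hence passing to $v'$ lowers every positive $c_j$ by one and leaves the others at zero. With $c:=c_j(v)$, the induction hypothesis for $v'$ gives

$$N_j(v)=[\,c\text{ odd}\,]+\left\lceil\frac{\max(c-1,0)}{2}\right\rceil=\left\lceil\frac c2\right\rceil ,$$

where the bracket is 1 if $c$ is odd and 0 otherwise.

**(b)** By (a), the expected path length is $\sum_{j=1}^d\lceil c_j(v)/2\rceil$. We have $c_j(v)\le j$, with equality for all $j$ at $v=(0,1,\dots,1)$. The maximum is therefore the sum of the first $d$ terms of $1,1,2,2,3,3,\dots$. This is $k(k+1)=d(d+2)/4$ for $d=2k$, and $k^2=(d+1)^2/4$ for $d=2k-1$.

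**(c)** For a uniformly random vertex, $c_j$ is a sum of $j$ independent fair bits. It has mean $j/2$ and is odd with probability $1/2$. So $\lceil c_j/2\rceil=\frac12\bigl(c_j+[\,c_j\text{ odd}\,]\bigr)$ has mean $(j+1)/4$, and

$$\sum_{j=1}^d\frac{j+1}{4}=\frac14\left(\binom{d+2}{2}-1\right).\qquad\square$$

## Proof of Theorem 4.3

Each chain $\{i:i\preceq j\}$ contains exactly one root. So (3) is again equivalent to (2), the bottom is $0$, and the top is $t$. We repeat the induction above over all forests, taking the vertices in an order in which each comes after its improving neighbors. The case $v=t$ is unchanged.

Let $v=0$, so that $c_j(v)=1$. The pivot in the direction of the root of $j$ makes $c_j=0$. Each of the other $d-1$ pivots leads to a vertex with $c_j\in\{1,2\}$. As before, $N_j(0)=\frac1d+\frac{d-1}d=1$.

Let $v\neq0,t$. The restriction of $\preceq$ to $I(v)$ is again a forest order. By (3), the face spanned by $I(v)$ is the corresponding forest cube, with bottom $v$. Its top $v'$ arises from $v$ by flipping the minimal elements of $I(v)$. By (2), these are the minimal elements of $\{i:v_i\ne t_i\}$. Exactly one of them lies on the chain $\{i:i\preceq j\}$ if $c_j(v)>0$, and none does otherwise. Hence $c_j(v')=\max(c_j(v)-1,0)$, and the same calculation gives $N_j(v)=\lceil c_j(v)/2\rceil$.

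Finally, $c_j(v)\le h_j$, with equality for all $j$ at the vertex opposite to $t$. At a uniformly random vertex, $c_j$ is a sum of $h_j\ge 1$ independent fair bits. The two sums follow as in (b) and (c). □
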